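# Instance-Optimal Power for Uncertainty-aware Statistical Adversarial Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

*Statistical adversarial detection* (SAD) compares a batch of queries with a clean reference sample. The USAD detector of Zhou et al. combines a *variance discrepancy* (VD) with a *perturbation-based covariance discrepancy* (PCD). It is known to be consistent when the sample sizes are proportional and its weight matrix has bounded condition number. However, consistency does not say how small a discrepancy can be detected. We determine the two detection radii, up to universal constants, **for every clean distribution and every pair of bounded kernels**, including their dependence on the error probabilities. One permutation procedure, *lifted USAD*, attains both radii without knowing the clean distribution or restricting the query distribution. When the reference sample is the larger one, a matching lower bound holds even for tests tailored to the clean distribution. Since PCD is a maximum mean discrepancy (MMD), this also gives the local minimax radius of MMD two-sample testing. For unmodified USAD, we show that a condition number $o(N^2)$ suffices for consistency, where $N$ is the smaller sample size, and that this order is sharp.

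## 1 Introduction

SAD monitors a classifier by testing whether its queries follow the distribution of clean data [2]. Zhou et al. [1] proposed two statistics for this task. VD compares the spread of semantic features, and PCD compares their covariances under input noise. USAD combines the two through an inverse covariance matrix. The main power result of [1] (Theorems 2–3 and Corollary 4) concerns a fixed alternative that changes either quantity. It states that the power tends to one if the sample sizes are proportional and the matrix has bounded condition number.

Sharper guarantees are available for a single MMD statistic [3]. Let $N$ be the smaller sample size and $L$ the logarithm of the inverse error probability. The separation $\sqrt{L/N}$ suffices, and it is optimal for the worst pair of distributions [4, 5]. A defender, however, faces one particular clean distribution, at which this rate can be polynomially too large. Distribution-dependent bounds exist [6, 7, 8], but they involve the noise level of the *query* distribution, which an attacker controls. Matching bounds at each individual null are known in special models, such as Gaussian means [8] and multinomials with a known null [9, 10]. Appendix B discusses this literature.

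We find the detection boundary at each clean distribution. The idea behind the upper bound is to test with a kernel and also with its centered square. Under the clean distribution, the squared kernel is no noisier than the original one, up to scaling. Yet any attempt to inflate the noise of the original statistic creates a signal for the squared kernel.

Our contributions are as follows. (1) We prove finite-sample power bounds for the tests of [1] at arbitrary sample sizes, and we find how fast the condition number may grow (Theorems 1–2). (2) We construct a detector whose power depends only on the size of the discrepancy and on the clean distribution (Theorem 3). (3) We prove that its radii for both VD and PCD are optimal at every clean distribution (Theorem 4). This replaces the sufficient condition for consistency in [1] by a necessary and sufficient one (Corollary 5).

## 2 Statistical Adversarial Detection

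**Problem Setup.** We observe independent samples $X\sim P^n$ (clean) and $Y\sim Q^m$ (queries) on a Borel set $\mathcal X\subseteq\mathbb R^d$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever the two laws coincide. The target power is $1-\beta$, with $\alpha,\beta\in(0,1)$. Put
$$N=\min\{n,m\}\ge2,\qquad L=\max\{1,\log(1/\alpha),\log(1/\beta)\}.$$
The constants $K,K_1,K_2,c$, and those hidden in $\lesssim$ and $\asymp$, are universal.

**Feature Maps.** A feature map is a bounded measurable map $\phi$ from $\mathcal X$ to a separable real Hilbert space. Its diameter is $D=\sup_{x,x'}\|\phi(x)-\phi(x')\|$. Under a law $W$, it has mean $\mu_W$, covariance operator $C_W$ and variance $V_W=\operatorname{tr}C_W$.

Let $f$ be the feature extractor of the classifier. Let $\Sigma_x$ be the sample covariance of the vectors $f(x+\delta_k)$ over finitely many Gaussian perturbations $\delta_k$. We draw the perturbations once and condition on them (see Appendix A). Bounded kernels $\ell$ and $\rho$ give the feature maps $\phi_\ell(x)=\ell(\cdot,f(x))$ and $\phi_\rho(x)=\rho(\cdot,\Sigma_x)$. The two alternatives of [1] are $\Delta_V>0$ and $\Delta_C>0$, where
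$$\Delta_V=|V_P-V_Q|\ \text{ for }\phi_\ell,\qquad \Delta_C=\|\mu_P-\mu_Q\|\ \text{ for }\phi_\rho .$$

**Test Statistics.** Split the pooled sample $z_1,\dots,z_{n+m}$ into groups of sizes $n$ and $m$. For $i\ne j$, let $a_{ij}$ equal $1/(n(n-1))$ within the first group, $1/(m(m-1))$ within the second, and $-1/(nm)$ across groups. Define
$$U_\phi=\sum_{i\ne j}a_{ij}\langle\phi(z_i),\phi(z_j)\rangle .$$
Let $\widehat V$ be the average of $\frac12\|\phi_\ell(z_i)-\phi_\ell(z_j)\|^2$ over the pairs in a group. Let $G$ be its value on the first group minus its value on the second. The statistics of [1] are
$$\widehat{\rm VD}=G^2,\qquad \widehat{\rm PCD}=U_{\phi_\rho},\qquad T^{\rm A}=\mathcal T^\top\widehat\Sigma^{-1}\mathcal T\quad\text{with }\mathcal T=(\widehat{\rm VD},\widehat{\rm PCD})^\top .$$
The positive definite matrix $\widehat\Sigma$ estimates the null covariance of $\mathcal T$. It is fixed before the permutations are drawn.

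**Permutation Test.** For a statistic $T$, let $T_1,\dots,T_R$ be its values on independent uniformly random splits. The test rejects if $1+\#\{j:T_j\ge T\}\le\alpha(R+1)$. It has level $\alpha$ for any statistic chosen independently of the tested data [11]. We assume $\alpha(R+1)\ge1$, since otherwise it never rejects.

## 3 Local Detection Radii

We now define the quantities that will describe the boundary. Statements about these radii assume $D>0$.

### 3.1 Radius for the Mean Embedding

For a law $W$, define $r_\phi(W)>0$ by
$$r_\phi(W)^2=\frac{\sqrt L\,\|C_W\|_{\rm HS}}{N}+\frac{L\,\|C_W\|_{\rm op}}{N}+\frac{D^2L^2}{N^2}. \tag{1}$$
The three terms correspond to a shift spread over many directions, a shift along the noisiest direction, and a few extreme queries.

### 3.2 Radius for the Variance

Put $\zeta(x)=\phi(x)-\mu_P$ and $\psi(x)=\|\zeta(x)\|^2-V_P$. Then
$$V_Q-V_P=E_Q\psi-\|\mu_Q-\mu_P\|^2. \tag{2}$$
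With $\sigma^2=E_P\psi^2$ and $B=\sup_{x\in\mathcal X}|\psi(x)|$, define
$$v_\phi(P)=\sigma\sqrt{\frac LN}+\frac{BL}{N}+r_\phi(P)^2. \tag{3}$$
We abbreviate the subscripts $\phi_\ell$ and $\phi_\rho$ to $\ell$ and $\rho$.

**Range of the Radii.** If $D\asymp1$ and $L\le N$, both radii are $O(\sqrt{L/N})$, but they can be much smaller. Suppose that $\mathcal X$ consists of $q\ge2$ points with orthonormal features and that $P$ is uniform. Then $\psi=0$ and
$$v_\phi(P)=r_\phi(P)^2\asymp\frac{\sqrt{L/q}}{N}+\frac{L}{qN}+\frac{L^2}{N^2}.$$
For large $q$, the radii are of order $L/N$ and $L^2/N^2$.

## 4 Making SAD Adaptive to the Clean Distribution

**Lifting a Feature Map.** Fix any $x_0\in\mathcal X$ and set
$$\phi^+(x)=(\phi(x)-\phi(x_0))\otimes(\phi(x)-\phi(x_0)).$$
If $\phi$ has kernel $k$, then $\phi^+$ has kernel $\big(k(x,y)-k(x,x_0)-k(x_0,y)+k(x_0,x_0)\big)^2$. The *lifted test of $\phi$* runs the permutation tests of $U_\phi$ and $U_{\phi^+}$, each at half the nominal level. It rejects if either test rejects.

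**A Score for the Variance.** Let $N_0=\lfloor N/2\rfloor$. Hold out $N_0$ clean points $X'$, and let $\tilde\mu$ be the average of $\phi_\ell$ over them. The score
$$s(x)=\|\phi_\ell(x)-\tilde\mu\|^2$$
is a real-valued feature map that measures spread around the clean mean.

**Detection.** *Lifted USAD* runs three lifted tests, each at level $\alpha/3$, and rejects if any of them rejects:

1. the lifted test of $\phi_\rho$ on $(X,Y)$;
2. the lifted test of $\phi_\ell$ on $(X,Y)$;
3. the lifted test of $s$ on $N_0$ further clean points and $N_0$ queries.

It uses only the two kernel matrices of $X\cup Y\cup\{x_0\}$. It needs no knowledge of $P$, $D$ or $\beta$.

## 5 Theoretical Analysis

All proofs are in Appendix C. We start with the unmodified tests.

**Theorem 1.** *The following hold for all $P,Q$ and all $n,m\ge2$.*

*(a) The permutation test of $U_\phi$ has power at least $1-\beta$ if $\|\mu_P-\mu_Q\|\ge K\,(r_\phi(P)+r_\phi(Q))$. This covers the PCD test.*

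*(b) Suppose $|\ell|,|\rho|\le1$. The VD test has power at least $1-\beta$ if $\Delta_V\ge K\sqrt{L/N}$. If $\widehat\Sigma$ has condition number at most $\kappa$, then USAD has power at least $1-\beta$ provided*
$$\max\{\Delta_V,\Delta_C\}\ge K\kappa^{1/4}\sqrt{L/N}.$$

In particular, USAD is consistent whenever $N\to\infty$ and $\kappa=o(N^2)$, whatever the ratio $n/m$. Theorem 1 therefore contains the three consistency results of [1]. The next result shows that neither $\kappa$ nor $r_\phi(Q)$ can be removed from it.

**Theorem 2.** *Fix $\alpha,\beta,R$. Let $\ell,\rho$ be Gaussian kernels of unit bandwidth, and let $n=m\to\infty$.*

*(a) For every $\varepsilon>0$, there are a feature extractor and fixed laws $P,Q$ with $\Delta_C>0$ such that the following holds. The exact null covariance $\Sigma_0$ of $\mathcal T$ has condition number of order $n^2$, and the power of USAD with $\widehat\Sigma=\Sigma_0$ has limit superior at most $\varepsilon$.*

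*(b) For every positive sequence $\varepsilon_n=o(n^{-1/2})$, there are feature extractors and laws $P_n,Q_n$ with $r_\rho(P_n)=O(1/n)$ and $\Delta_C\ge\varepsilon_n$ for large $n$, against which the PCD test has limiting power at most $\alpha$.*

Lifted USAD has neither weakness. The next two theorems are our main result.

**Theorem 3.** *Let $N\ge4$ and $\alpha(R+1)\ge6$. Lifted USAD has level $\alpha$. For every $P$ and $Q$, it has power at least $1-\beta$ if*
$$\Delta_C\ge K\,r_\rho(P)\qquad\textbf{or}\qquad \Delta_V\ge K\,v_\ell(P).$$

**Theorem 4.** *Let $\alpha,\beta\le1/10$ and $n\ge m\ge L$. If $\alpha<\beta$, assume also $n\le2m$. Fix any feature map $\phi$, any law $P$, and any level-$\alpha$ test, which may be randomized and may depend on $P$. Then there are laws $Q$ and $Q'$, against each of which the power is less than $1-\beta$, with*
$$\|\mu_Q-\mu_P\|\ge c\,r_\phi(P),\qquad |V_{Q'}-V_P|\ge c\,v_\phi(P).$$

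Together they characterize consistency.

**Corollary 5.** *Fix $\alpha\le1/10$ and let $n\ge m\to\infty$. The law $P$, the kernels, and the thresholds $\varepsilon_C,\varepsilon_V>0$ may vary along the sequence. Let $r^\circ$ and $v^\circ$ be $r_\rho(P)$ and $v_\ell(P)$ evaluated at $L=1$. Level-$\alpha$ tests with power tending to one uniformly over $\{Q:\Delta_C\ge\varepsilon_C\text{ or }\Delta_V\ge\varepsilon_V\}$ exist if and only if*
$$\varepsilon_C/r^\circ\to\infty\quad\text{and}\quad\varepsilon_V/v^\circ\to\infty .$$
*In that case lifted USAD is such a test.*

**Remark 1.** Suppose that a fraction $\eta$ of the queries is adversarial, so that $Q=(1-\eta)P+\eta A$. Then $\Delta_C=\eta a$ with $a=\|\mu_A-\mu_P\|$. The informal Remark 2 of [1] gives the sufficient sample size $L/(\eta a)^2$ for PCD, which Theorem 1 confirms. By Theorem 3, lifted USAD needs only
$$N\gtrsim\frac{\sqrt L\,\|C_P\|_{\rm HS}+L\|C_P\|_{\rm op}}{\eta^2a^2}+\frac{DL}{\eta a}.$$
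When the clean covariance is small enough for the second term to dominate, the cost is linear in $1/\eta$ rather than quadratic.

## 6 Conclusion

The smallest detectable changes in a kernel mean and a kernel variance are given by (1) and (3), which involve only the clean distribution and the kernel. Permutation tests reach both radii once each kernel is paired with its centered square. The arguments use no property of classifiers, so they apply to two-sample testing with any bounded feature map.

## A Scope and Limitations

**Scope.** If the perturbations are redrawn for each input, one can append them to the input. Theorems 1 and 3 then hold unchanged, while Theorem 4 ranges over laws of the augmented input. The upper bounds allow any ratio $n/m$. The lower bound is local around the law of the larger sample, which we take to be the clean one. It includes the regime of fixed $\alpha$ and small $\beta$ with an arbitrarily large reference set.

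**Limitations.** Optimality is over all query laws on $\mathcal X$, and a restricted family of attacks may be easier to detect. We do not claim a matching lower bound when both $\alpha<\beta$ and $n>2m$. The constants are not optimized and we report no experiments, so we make no claim about which detector is better on very small batches.

## B Related Works

**Power of Kernel Tests.** Kim and Schrab [4] obtain the worst-case MMD rate with logarithmic dependence on the errors; see also [5]. The permutation bounds of [6, 7] depend on variance components of both laws, and [7] already allows the minimal number of permutations. The closest work is that of Blanchard and Fermanian [8]. For bounded data, they give upper bounds through the Hilbert–Schmidt and operator norms of both covariances, using estimated thresholds. Their lower bounds are for Gaussian data. Theorem 1(a) is a permutation counterpart of their upper bound. Theorems 3–4 remove the query covariance, give a matching lower bound at every bounded law, and also treat the variance functional. Spectrally regularized tests [12] address a different problem, with smoothness-constrained alternatives.

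**Local Lower Bounds.** Instance-optimal testing against a known discrete null is studied in [9, 10]. The $\ell_2$ rate of [10] corresponds to (1) with indicator features and fixed errors. We use the second-moment method of Ingster [19]. Kim [20] gives lower bounds that keep the two error levels separate in several standard models. We handle a small Type-II error by complex interpolation, a tool used for a different statistical problem in [21].

**Second-order Statistics and Aggregation.** The lift is related to the maximum variance discrepancy [13], which compares covariance operators. Here it serves to control the noise of another statistic. A discrete precursor is that $\ell_2$ closeness testing needs a norm bound on only one of the two laws [14]. Inverse-covariance aggregation comes from [15, 16], and aggregation of kernel tests by multiple testing is developed in [17]. Theorem 2(b) uses the high-dimensional insensitivity of Gaussian kernels, studied for example in [18].

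## C Proofs of Theoretical Analysis

Besides the inequalities of Hoeffding [27] and McDiarmid [26], we use three published results.

**Fact A** (Talagrand's inequality [22]; Bernstein's in the real case). Let $\xi_i$ be independent centered random vectors in a separable Hilbert space, with $\|\xi_i\|\le b$ and $S=\sum_i\operatorname{Cov}(\xi_i)$. For $u\ge1$, with probability at least $1-e^{-u}$,
$$\Big\|\sum_i\xi_i\Big\|\lesssim\sqrt{\operatorname{tr}S}+\sqrt{u\|S\|_{\rm op}}+bu .$$

**Fact B** ([23]; [24, Theorem 3.4]). Let the $z_i$ be independent. For $i<j$, let $g_{ij}(z_i,z_j)$ be bounded, with conditional mean zero given either argument. Define
$$A_1^2=\sum_{i<j}Eg_{ij}^2,\qquad A_2=\sup\Big\{\sum_{i<j}E[g_{ij}\,p_i(z_i)q_j(z_j)]:\sum_iEp_i^2\le1,\ \sum_jEq_j^2\le1\Big\},$$
$$A_3^2=\max\Big\{\sup_{j,x}\sum_{i<j}Eg_{ij}(z_i,x)^2,\ \sup_{i,x}\sum_{j>i}Eg_{ij}(x,z_j)^2\Big\},\qquad A_4=\max_{i<j}\|g_{ij}\|_\infty .$$
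For $u\ge1$, with probability at least $1-e^{-u}$,
$$\Big|\sum_{i<j}g_{ij}\Big|\lesssim A_1u^{1/2}+A_2u+A_3u^{3/2}+A_4u^2.$$

**Fact C** ([25, 26]). Let $\gamma,\tilde\gamma$ be independent standard Gaussian vectors, and let $F$ be $\Lambda$-Lipschitz. Then $\operatorname{Var}F(\gamma)\le\Lambda^2$ and $\Pr(F(\gamma)-EF>\Lambda\sqrt{2u})\le e^{-u}$. If $F$ is also smooth, the Maurey–Pisier inequality holds:
$$Ee^{F(\gamma)-EF}\le Ee^{\frac\pi2\langle\nabla F(\gamma),\tilde\gamma\rangle}.$$

Throughout, $\Delta=\mu_Q-\mu_P$ and $\|A\|_L=(\sqrt L\|A\|_{\rm HS}+L\|A\|_{\rm op})/N$. This norm is monotone on positive operators, and
$$r_\phi(W)^2=\|C_W\|_L+(DL/N)^2,\qquad \|A\|_L\le(2L/N)\|A\|_{\rm HS}. \tag{4}$$
A superscript $\pi$ denotes a statistic evaluated on a uniformly random split. Probabilities are over both the data and the split.

**Lemma 6.** *For every real $t$, the permutation test of $T$ accepts with probability at most $\Pr(T\le t)+\frac2\alpha\Pr(T^\pi>t)$.*

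*Proof.* If $T>t$ and the test accepts, then at least $\lfloor\alpha(R+1)\rfloor\ge\alpha(R+1)/2$ permuted values exceed $t$. Apply Markov's inequality to their number. ∎

**Lemma 7.** *Let $\bar r=r_\phi(P)+r_\phi(Q)$. Each of the following four bounds holds with probability at least $1-6e^{-6L}$, where $\phi=\phi_\ell$ in the last two:*
$$\big|U_\phi-\|\Delta\|^2\big|\lesssim\|\Delta\|\bar r+\bar r^2,\qquad |U_\phi^\pi|\lesssim\|\Delta\|^2L/N+\bar r^2,$$
$$|G-(V_P-V_Q)|\lesssim D^2\sqrt{L/N},\qquad |G^\pi|\lesssim D^2\sqrt{L/N}.$$

*Proof.* Condition on the split, so that the observations remain independent. Let $b_i\in\{0,1\}$ indicate that $z_i$ was drawn as a query. Let $\theta_1,\theta_2$ be the averages of $b_i$ over the two groups, and put $\epsilon=|\theta_1-\theta_2|+2/N$. Let $\omega_i$ be the reciprocal of the size of the group containing $i$. Then
$$\omega_i\le1/N,\qquad \sum_i\omega_i^2\le2/N,\qquad |a_{ij}|\le2\omega_i\omega_j.$$

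Write $\phi(z_i)=\mu_P+b_i\Delta+\xi_i$. The $\xi_i$ are centered, with $\|\xi_i\|\le D$ and $\operatorname{Cov}(\xi_i)\preceq\Gamma:=C_P+C_Q$. Each row of $(a_{ij})$ sums to zero, so
$$U_\phi=\theta\|\Delta\|^2+2\sum_ic_i\langle\Delta,\xi_i\rangle+\sum_{i\ne j}a_{ij}\langle\xi_i,\xi_j\rangle, \tag{5}$$
where $c_i=\sum_{j\ne i}a_{ij}b_j$ and
$$\theta=\sum_{i\neq j}a_{ij}b_ib_j=(\theta_1-\theta_2)^2-\frac{\theta_1(1-\theta_1)}{n-1}-\frac{\theta_2(1-\theta_2)}{m-1}.$$
Deleting one index changes a group average by at most $2/N$, so $|c_i|\le\omega_i\epsilon$. By Fact A with $u=6L$, the linear term in (5) is $O(\epsilon\|\Delta\|\bar r)$.

For the quadratic term, apply Fact B to $g_{ij}=2a_{ij}\langle\xi_i,\xi_j\rangle$. The bounds on the weights give
$$A_1\lesssim\frac{\|\Gamma\|_{\rm HS}}N,\qquad A_3\lesssim\frac{D\|\Gamma\|_{\rm op}^{1/2}}{N^{3/2}},\qquad A_4\lesssim\frac{D^2}{N^2}.$$
Moreover, $\|E[p_i\xi_i]\|^2\le\|\Gamma\|_{\rm op}Ep_i^2$. Cauchy–Schwarz therefore gives $A_2\le4\|\Gamma\|_{\rm op}\sum_i\omega_i^2\lesssim\|\Gamma\|_{\rm op}/N$. With $u=6L$, all four terms in Fact B are $O(\bar r^2)$. For the third, use $A_3L^{3/2}\lesssim(DL/N)(L\|\Gamma\|_{\rm op}/N)^{1/2}$. Hence, with conditional probability at least $1-2e^{-6L}$,
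$$\big|U_\phi-\theta\|\Delta\|^2\big|\lesssim\epsilon\|\Delta\|\bar r+\bar r^2. \tag{6}$$

Changing $z_i$ changes $G$ by at most $D^2\omega_i$. By McDiarmid's inequality, $G$ is within $O(D^2\sqrt{L/N})$ of its conditional mean with probability at least $1-2e^{-6L}$. A group of size $k$ with query proportion $\theta'$ has
$$E\widehat V=(1-\theta')V_P+\theta'V_Q+\tfrac{k}{k-1}\theta'(1-\theta')\|\Delta\|^2.$$
So the conditional mean of $G$ is $O(D^2\epsilon)$ for every split.

For the observed split, $\theta=1$, $\epsilon\le2$ and $EG=V_P-V_Q$. This gives the two unpermuted bounds.

For a random split, apply Hoeffding's inequality for sampling without replacement. Except with probability $4e^{-6L}$, both $\theta_1$ and $\theta_2$ lie within $\sqrt{3L/N}$ of $m/(n+m)$. Then $\epsilon\lesssim\sqrt{L/N}$ and $|\theta|\lesssim L/N$. The permuted bounds follow, using $2\epsilon\|\Delta\|\bar r\le\epsilon^2\|\Delta\|^2+\bar r^2$ in (6). ∎

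### C.1 Detailed Proof of Theorem 1

Each application of Lemma 6 below uses at most two unpermuted and two permuted bounds from Lemma 7. The acceptance probability is therefore at most $12(1+2/\alpha)e^{-6L}\le36e^{-5L}\le\beta$.

(a) Since $\|\Delta\|\le D$, we have $\|\Delta\|^2L/N\le\|\Delta\|\bar r$. For large $K$, Lemma 7 gives $U_\phi>\|\Delta\|^2/2\ge U_\phi^\pi$. Take $t=\|\Delta\|^2/2$.

(b) Here $D\le2$ for both feature maps. For VD, Lemma 7 gives $|G|>\Delta_V/2\ge|G^\pi|$, so take $t=\Delta_V^2/4$.

For USAD, put $\Delta_*=\max\{\Delta_V,\Delta_C\}\le2$. For $K\ge2$, the hypothesis forces $L\le N$, and hence $\bar r\lesssim\sqrt{L/N}$. For large $K$, Lemma 7 gives $\|\mathcal T\|\ge\Delta_*^2/2$ and $\|\mathcal T^\pi\|\lesssim L/N$.

Rescaling $\widehat\Sigma$ does not change the test, so let its largest eigenvalue be one. Then $\|\mathcal T\|^2\le T^{\rm A}\le\kappa\|\mathcal T\|^2$ on every split. The observed value is at least $\Delta_*^4/4$. The permuted value is $O(\kappa L^2/N^2)=O(\Delta_*^4/K^4)$. Take $t=\Delta_*^4/8$. ∎

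### C.2 Detailed Proof of Theorem 2

Choose finitely many inputs so that all the points $x$ and $x+\delta_k$ are distinct. At each input we may then prescribe both $f(x)$ and a positive semidefinite $\Sigma_x$ of rank at most one. We write $e_j$ for the coordinate vectors.

(a) Index six inputs by $(j,b)\in\{1,2,3\}\times\{0,1\}$, with $f=e_j$ and $\Sigma=b\,e_1e_1^\top$. Let $j$ and $b$ be independent under both laws, as follows.

- Under $P$, $j$ is uniform on $\{1,2\}$ and $b\sim\mathrm{Ber}(1/2)$.
- Under $Q$, $j$ is uniform on $\{2,3\}$ and $b\sim\mathrm{Ber}(1/2+\tau)$, where $0<\tau<1/2$.

Then $\Delta_C\asymp\tau$. VD depends only on the $j$'s and PCD only on the $b$'s, so $\Sigma_0=\operatorname{diag}(s_V^2,s_C^2)$. By (5), $s_C^2=2\|C_P\|_{\rm HS}^2\sum_{i\ne i'}a_{ii'}^2\asymp n^{-2}$.

Let $\hat p,\hat q$ be the empirical laws of $j$ in the two groups, and put $c_n=(1-e^{-2})n/(n-1)$. On every split,
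$$G=c_n\langle\hat q-\hat p,\ \hat q+\hat p\rangle .$$
On the observed split, under either $(P,P)$ or $(P,Q)$, this equals $2c_n[(\hat q_2-\frac12)^2-(\hat p_2-\frac12)^2]$. So $nG$ converges, with all moments, to a nonzero multiple of a difference of two independent $\chi_1^2$ variables. Thus $s_V\asymp n^{-2}$, and the condition number is of order $n^2$. Since $\widehat{\rm PCD}\to\Delta_C^2$ in probability under $(P,Q)$,
$$T^{\rm A}/n^2\le K\tau^4+o_{\Pr}(1).$$

On a random split, $\hat p+\hat q\to(\frac12,1,\frac12)$ and $\hat q-\hat p=O_{\Pr}(n^{-1/2})$. The coordinates of $\hat q-\hat p$ sum to zero, so
$$G^\pi=\tfrac12c_n(\hat q_2-\hat p_2)+o_{\Pr}(n^{-1/2}).$$
The $2n$ indicators of $\{j=2\}$ are independent fair bits. Hence $\sqrt n\,G^\pi$ has a nondegenerate centered normal limit that does not depend on $\tau$.

Since $(T^{\rm A})^\pi/n^2\gtrsim(\sqrt n\,G^\pi)^4$, we get $\limsup\Pr((T^{\rm A})^\pi<T^{\rm A})\lesssim\tau$. Rejection requires at least one permuted value below the observed one. The limit superior of the power is thus $O(R\tau)$, which is at most $\varepsilon$ for small $\tau$.

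(b) Index the inputs by $(j,w)\in\{1,\dots,n^3\}\times\{\frac14,\frac12,\frac34\}$, with $\Sigma=\sqrt{\log(1/w)}\,e_je_j^\top$. Then
$$\rho(\Sigma,\Sigma')=ww'\exp(2\langle\Sigma,\Sigma'\rangle).$$
Under both laws, let $j$ be uniform and independent of $w$. Under $P_n$, let $w=\frac12$. Under $Q_n$, let $w\in\{\frac14,\frac34\}$ have mean $\frac12+\varepsilon_n$.

The kernel $\rho-ww'$ is positive semidefinite, so $\Delta_C\ge\varepsilon_n$. On the support of $P_n$, we have $\rho=\frac14+\frac34\mathbf 1\{j=j'\}$. Hence $\|C_{P_n}\|_{\rm HS}\le n^{-3/2}$ and $r_\rho(P_n)=O(1/n)$.

With probability tending to one, all sampled indices $j$ are distinct. PCD then equals, on every split, the statistic $U_w$ of the scalar feature $w$. Let $\bar w_1,\bar w_2$ be the group means and $S$ the pooled centered sum of squares. Then
$$U_w=\Big(1+\frac1{2(n-1)}\Big)(\bar w_2-\bar w_1)^2-\frac{S}{n(n-1)}.$$
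So the test ranks the splits by $|\bar w_2-\bar w_1|$.

Now $n(\bar w_2-\bar w_1)=\sum_{i\in Y}\pm(w_i-\frac12)$, with signs determined by the split. Consider the sign vectors of the observed split and of the $R$ random splits. Their pairwise inner products have second moment $O(n)$, so they are $o_{\Pr}(n)$. Given the splits, each sum has mean at most $n\varepsilon_n=o(\sqrt n)$ in absolute value. By the multivariate central limit theorem, the $R+1$ normalized sums converge to i.i.d. centered normal variables. The power thus tends to $\lfloor\alpha(R+1)\rfloor/(R+1)\le\alpha$. ∎

### C.3 Detailed Proof of Theorem 3

Dividing $\alpha$, $\beta$ or $N$ by a bounded factor changes the radii by bounded factors. We absorb such changes into the constants.

**Lemma 8.** *Let $\Delta^+=E_Q\phi^+-E_P\phi^+$ and $d=\max\{\|\Delta\|,\|\Delta^+\|/(2D)\}$. Then*
$$r_\phi(Q)^2\le r_\phi(P)^2+8d\,r_\phi(P). \tag{7}$$
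*If $d\ge K_1r_\phi(P)$, the lifted test of $\phi$ at level $\alpha/3$ has power at least $1-\beta/2$.*

*Proof.* Put $\varphi=\phi-\phi(x_0)$ and $\nu_W=E_W\varphi$. Both have norm at most $D$. Since $C_W=E_W\phi^+-\nu_W\otimes\nu_W$,
$$\|C_Q-C_P\|_{\rm HS}\le\|\Delta^+\|+2D\|\Delta\|\le4Dd.$$
Now (4) and $DL/N\le r_\phi(P)$ give (7).

Next we show that, for every law $W$,
$$r_{\phi^+}(W)\le2D\,r_\phi(W). \tag{8}$$
With $\xi=\varphi-\nu_W$, we have $\phi^+-\nu_W\otimes\nu_W=\xi\otimes\varphi+\nu_W\otimes\xi$. Let $y$ be any random vector with $\|y\|\le D$, possibly dependent on $\xi$. Let $M$ be the second-moment operator of $\xi\otimes y$. With primes denoting an independent copy,
$$\|M\|_{\rm HS}^2=E\langle\xi,\xi'\rangle^2\langle y,y'\rangle^2\le D^4\|C_W\|_{\rm HS}^2.$$
For an operator $A$ with $\|A\|_{\rm HS}=1$,
$$E\langle A\xi,y\rangle^2\le D^2\operatorname{tr}(AC_WA^*)\le D^2\|C_W\|_{\rm op}.$$
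Thus $\|M\|_L\le D^2\|C_W\|_L$, and the same holds for $y\otimes\xi$. The covariance of $\phi^+$ is dominated by twice the sum of two such operators, so its $\|\cdot\|_L$ norm is at most $4D^2\|C_W\|_L$. The diameter of $\phi^+$ is at most $2D^2$. This proves (8).

If $d\ge K_1r_\phi(P)$, then (7) gives
$$r_\phi(P)+r_\phi(Q)\le\big(2/K_1+\sqrt{8/K_1}\big)\,d.$$
Take $K_1$ large. If $d=\|\Delta\|$, Theorem 1(a) applies to $\phi$. Otherwise $\|\Delta^+\|=2Dd$, and by (8) it applies to $\phi^+$. ∎

*Proof of Theorem 3.* Under the null, each of the six permutation tests has level $\alpha/6$. For the two tests based on $s$, this holds conditionally on $X'$. A union bound gives level $\alpha$.

If $\Delta_C\ge K_1r_\rho(P)$, Lemma 8 gives the required power. So suppose that $\Delta_V\ge Kv_\ell(P)$. Work with $\phi=\phi_\ell$, and write $C=C_P$, $r=r_\ell(P)$ and $v=v_\ell(P)$. If $d\ge K_1r$, Lemma 8 applies again. By (7), we may therefore assume
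$$\|\Delta\|\lesssim r,\qquad r_\ell(Q)\lesssim r. \tag{9}$$
We show that the lifted test of $s$ rejects in this case. Put $h=\tilde\mu-\mu_P$ and $w(x)=\langle h,\zeta(x)\rangle$, so that
$$s=\psi-2w+V_P+\|h\|^2.$$

*Step 1: tails of $w$.* For fixed $x$, $w(x)$ is a sum of $N_0\ge N/3$ independent centered terms, each bounded by $3D^2/N$. Its variance is
$$u(x)=\langle\zeta(x),C\zeta(x)\rangle/N_0\le3D^2\|C\|_{\rm op}/N.$$
Set $\lambda=L^2/(3Nr^2)$. By (1),
$$\lambda\cdot\frac{3D^2}{N}\le1,\qquad \lambda^2u(x)\le\frac L3\cdot\frac{(D^2L^2/N^2)(L\|C\|_{\rm op}/N)}{r^4}\le L.$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$E_{X'}\cosh(\lambda w(x))\le e^{\lambda^2u(x)}\le1+\lambda^2u(x)e^L. \tag{10}$$
By (1) and (9), for $W\in\{P,Q\}$,
$$N_0E_Wu\le\|C\|_{\rm HS}\|C_W\|_{\rm HS}+\|C\|_{\rm op}\|\Delta\|^2\lesssim N^2r^4/L.$$
Hence $E_{X'}E_W[\cosh(\lambda w)-1]\lesssim L^3e^L/N$.

Let $t=K_2L/\lambda=3K_2Nr^2/L$, and define the following function of $X'$:
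$$J=\sum_{W\in\{P,Q\}}E_W\big[|w|\,\mathbf 1\{|w|>t\}\big].$$
The ratio $(\cosh y-1)/y$ increases on $y>0$. So, for a large universal $K_2$,
$$EJ\le\frac{t}{\cosh(K_2L)-1}\sum_WE_{X'}E_W[\cosh(\lambda w)-1]\le\frac{te^{-8L}}N.$$

*Step 2: a good held-out sample.* Each of the following bounds fails with probability at most $e^{-4L}$:
$$J\le te^{-4L}/N,\qquad |w(x_0)|\le t,\qquad |\langle h,\Delta\rangle|\lesssim r^2,\qquad \|w\|_{L^2(P)}\sqrt{L/N}\lesssim r^2. \tag{11}$$
The first two follow from Markov's inequality, applied to $J$ and to (10). The third follows from Fact A, which gives $|\langle h,\Delta\rangle|\lesssim\|\Delta\|r$, and from (9). For the fourth, Fact A gives
$$\|w\|_{L^2(P)}=\|C^{1/2}h\|\lesssim\frac{\|C\|_{\rm HS}}{\sqrt N}+\|C\|_{\rm op}\sqrt{\frac LN}+\frac{D\|C\|_{\rm op}^{1/2}L}{N}.$$
After multiplication by $\sqrt{L/N}$, each term is at most $r^2$.

*Step 3: clipping.* Condition on an $X'$ satisfying (11). Let $\bar w$ be $w$ clipped to $[-t,t]$, and let $\bar s$ be $s$ with $\bar w$ in place of $w$. The diameter of $\bar s$ is at most $2B+4t$. Its standard deviation under $P$ is at most $\sigma+2\|w\|_{L^2(P)}$. Since $tL/N\lesssim r^2$, we get $r_{\bar s}(P)\lesssim v$, also at sample size $N_0$.

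By (2), (9) and (11),
$$|E_Q\bar s-E_P\bar s|\ge\Delta_V-\|\Delta\|^2-2|\langle h,\Delta\rangle|-2J\ge(K-O(1))\,v.$$
For large $K$, Lemma 8 shows that the lifted test of $\bar s$ rejects with probability at least $1-\beta/2$.

The scores $s$ and $\bar s$ agree at $x_0$. They also agree at all $2N_0$ tested points, except with probability at most $N_0J/t\le e^{-4L}$. When they agree, the two lifted tests coincide. The total failure probability is at most $\beta/2+5e^{-4L}\le\beta$. ∎

### C.4 Detailed Proof of Theorem 4

Here $N=m$ and $e^{-L}=\min\{\alpha,\beta\}$. Call $Q$ *missed* if the test accepts with probability greater than $\beta$ under $(P,Q)$. Write $\langle g,g'\rangle_P=E_P[gg']$.

**Lemma 9.** *Let $g$ be a jointly measurable random function with $|g|\le1$ and $E_Pg=0$. Suppose that an independent copy $g'$ satisfies*
$$E\exp(m\langle g,g'\rangle_P)\le e^{L/2}. \tag{12}$$
*Then every event of probability at least $1-\beta$ contains a realization of $g$ such that $(1+tg)P$ is missed for some $t\in[\frac1{10},\frac15]$.*

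*Proof.* Let $A(X,Y)\in[0,1]$ be the acceptance probability of the test. With all observations drawn from $P$, define the polynomial
$$p(t)=E\Big[A(X,Y)\Lambda_t(Y)\Big],\qquad \Lambda_t(Y)=E_g\prod_{j=1}^m(1+tg(y_j)).$$
For real $t\in[0,1]$, it is the average acceptance probability against $(1+tg)P$. If the conclusion fails, then $p(t)\le2\beta$ on $I=[\frac1{10},\frac15]$.

For complex $|t|\le1$, Jensen's inequality and (12) give
$$E|\Lambda_t|^2=E\big(1+|t|^2\langle g,g'\rangle_P\big)^m\le Ee^{m|t|^2\langle g,g'\rangle_P}\le e^{L/2}.$$

If $\alpha<\beta$, Cauchy–Schwarz gives $(1-p(t))^2\le\alpha e^{L/2}=\sqrt\alpha$ on $I$. Then $p(t)>0.4>2\beta$, a contradiction.

If $\beta\le\alpha$, we use that $|p|\le e^{L/4}$ on the unit disc. Put
$$t(z)=\tfrac3{20}+\tfrac1{40}(z+z^{-1}),\qquad z_0=3+2\sqrt2.$$
The circle $|z|=1$ maps onto $I$, the point $-z_0$ maps to $0$, and the circle $|z|=z_0^2$ maps into the unit disc. Hadamard's three-circles theorem, applied to $p(t(z))$ with radii $1,z_0,z_0^2$, gives
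$$0.81\le p(0)^2\le e^{L/4}\max_Ip\le2\beta^{3/4}<0.36.$$
This is again a contradiction. ∎

*Proof of Theorem 4.* Let $\mathsf M$ and $\mathsf V$ be the suprema of $\|\Delta\|^2$ and $|V_Q-V_P|$ over missed laws, and put $C=C_P$. It suffices to bound $\min\{\mathsf M,\mathsf V\}$ below by a constant times each term of (1), and $\mathsf V$ by a constant times each of the first two terms of (3).

*Step 1: a few extreme queries.* Let $Q=(1-\eta)P+\eta\delta_x$ with $\eta\le\eta_0:=L/(8m)$, where $\delta_x$ is a point mass. Then $(1-\eta)^{2m}\ge e^{-L/2}$.

If $\beta\le\alpha$, the test accepts under $(P,Q)$ with probability at least $0.9(1-\eta)^m\ge0.9\sqrt\beta>\beta$. If $\alpha<\beta$, the level constraint at $(Q,Q)$ bounds the power under $(P,Q)$ by $\alpha(1-\eta)^{-n}\le\sqrt\alpha<1-\beta$. So $Q$ is missed in both cases.

We have $\Delta=\eta\zeta(x)$, and by (2), $V_Q-V_P=q(\eta):=\eta\psi(x)-\eta^2\|\zeta(x)\|^2$. Moreover,
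$$4q(\eta_0/2)-q(\eta_0)=\eta_0\psi(x),\qquad 2q(\eta_0/2)-q(\eta_0)=\tfrac12\eta_0^2\|\zeta(x)\|^2.$$
Take suprema over $x$, and use $\sup_x\|\zeta(x)\|\ge D/2$. This gives
$$\min\{\mathsf M,\mathsf V\}\gtrsim D^2L^2/m^2,\qquad \mathsf V\gtrsim BL/m. \tag{13}$$

*Step 2: one direction.* Let $h$ be a bounded function with $E_Ph=0$ and $\|h\|_{L^2(P)}>\|h\|_\infty\sqrt{L/m}$. Take the deterministic function
$$g=\pm\sqrt{L/(2m)}\;h/\|h\|_{L^2(P)},$$
with the sign chosen so that $E_P[g\psi]\le0$. It satisfies the hypotheses of Lemma 9. Using (2), we obtain a missed $Q$ with
$$|E_Qh|\gtrsim\|h\|_{L^2(P)}\sqrt{L/m},\qquad |V_Q-V_P|=|E_Q\psi|+\|\Delta\|^2.$$
Apply this to $h=\psi$, and to $h=\langle y,\zeta\rangle$ for a leading unit eigenvector $y$ of $C$. We get
$$\mathsf V\gtrsim\sigma\sqrt{L/m},\qquad \min\{\mathsf M,\mathsf V\}\gtrsim L\|C\|_{\rm op}/m. \tag{14}$$
If either choice of $h$ violates the norm condition, the corresponding bound in (14) already follows from (13).

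*Step 3: many directions.* Project $\zeta$ onto finitely many leading eigenvectors of $C$, and call the result $\zeta_0$. Keep enough of them that its covariance $C_0$ satisfies $s_2:=\|C_0\|_{\rm HS}\ge\|C\|_{\rm HS}/2$. Put $s_\infty=\|C\|_{\rm op}$ and $H=\sqrt L\,s_2/m$.

It remains to prove $\min\{\mathsf M,\mathsf V\}\gtrsim H$. By (13) and (14), we may assume
$$s_2\ge9\sqrt L\,s_\infty,\qquad H\ge D^2L^2/m^2.$$
Set $\tau^2=\sqrt L/(2ms_2)$. These assumptions give $\tau^2D^2\le\frac12$ and $\tau^2s_\infty\le1/m$. For a standard Gaussian vector $\gamma$, define
$$g_\gamma(x)=\tfrac12\Big(\sin(\tau\langle\gamma,\zeta_0(x)\rangle)-E_P\sin(\tau\langle\gamma,\zeta_0\rangle)\Big).$$
Then $|g_\gamma|\le1$ and $E_Pg_\gamma=0$. Write $c_\gamma=\cos(\tau\langle\gamma,\zeta_0\rangle)$ and $k_0(x,y)=\langle\zeta_0(x),\zeta_0(y)\rangle$, so that $E_{P\otimes P}k_0^2=s_2^2$. For every function $a$ with $|a|\le1$,
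$$\|E_P[a\zeta_0\zeta_0^\top]\|_{\rm op}\le s_\infty,\qquad \|E_P[a\zeta_0\zeta_0^\top]\|_{\rm HS}\le s_2,\qquad \|E_P[a\zeta_0]\|^2\le s_\infty. \tag{15}$$
The outer bounds follow from Cauchy–Schwarz. The middle one holds because the squared norm equals $E[a(x)a(y)k_0(x,y)^2]$.

*Verification of (12).* The function $F(\gamma,\gamma')=m\langle g_\gamma,g_{\gamma'}\rangle_P$ is odd in each argument, and $\nabla_\gamma F$ is odd in $\gamma'$. So the relevant means vanish, and we may apply the Maurey–Pisier inequality first in $\gamma$ and then in $\gamma'$. With independent standard Gaussian vectors $\tilde\gamma,\tilde\gamma'$, this gives $Ee^F\le E\exp(\tilde\gamma^\top M\tilde\gamma')$, where
$$M=\frac{\pi^2m\tau^2}{16}\Big(E_P[c_\gamma c_{\gamma'}\zeta_0\zeta_0^\top]-E_P[c_\gamma\zeta_0]\,E_P[c_{\gamma'}\zeta_0]^\top\Big).$$
By (15), $\|M\|_{\rm HS}\le\frac58\sqrt L$ and $\|M\|_{\rm op}\le\frac58\sqrt L\,s_\infty/s_2\le\frac12$. Conditionally on $\gamma,\gamma'$,
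$$E\exp(\tilde\gamma^\top M\tilde\gamma')=\det(I-M^\top M)^{-1/2}\le\exp(\|M\|_{\rm HS}^2)\le e^{L/2}.$$

*Size of the shift.* Let $\Theta(\gamma)=E_P[g_\gamma\zeta_0]=\frac12E_P[\sin(\tau\langle\gamma,\zeta_0\rangle)\zeta_0]$. The Gaussian characteristic function gives, for independent $x,y\sim P$,
$$E_\gamma\|\Theta\|^2=\tfrac14E\Big[e^{-\tau^2(k_0(x,x)+k_0(y,y))/2}\,k_0(x,y)\sinh(\tau^2k_0(x,y))\Big]\ge\tfrac14e^{-1/2}\tau^2s_2^2\ge\frac{\tau^2s_2^2}{9}.$$
By (15), $\|\Theta\|$ is $(\tau s_\infty/2)$-Lipschitz. By Fact C, with probability at least $1-e^{-2L}$,
$$\|\Theta\|\ge\frac{\tau s_2}3-\frac{\tau s_\infty}2\big(1+2\sqrt L\big)\ge\frac{\tau s_2}6,$$
which means $\|\Theta\|^2\ge H/72$.

The function $\gamma\mapsto E_P[g_\gamma\psi]$ is odd. Its gradient $\frac\tau2E_P[c_\gamma\psi\zeta_0]$ has norm at most $\frac12\tau\sigma\sqrt{s_\infty}\le\sigma/(2\sqrt m)$. Hence $E_P[g_\gamma\psi]\le\sigma\sqrt{L/m}$ with probability at least $1-e^{-2L}$.

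Since $2e^{-2L}\le\beta$, Lemma 9 applies to the intersection of these two events. Together with (2), it gives a missed $Q$ with
$$\|\Delta\|^2\ge H/7200,\qquad V_P-V_Q\ge H/7200-\sigma\sqrt{L/m}.$$
Thus $\mathsf M\gtrsim H$. By (14), also $H\lesssim\mathsf V+\sigma\sqrt{L/m}\lesssim\mathsf V$. ∎

### C.5 Detailed Proof of Corollary 5

By (1) and (3),
$$L^{1/4}r^\circ\le r_\rho(P)\le Lr^\circ,\qquad L^{1/2}v^\circ\le v_\ell(P)\le L^2v^\circ.$$
If both ratios diverge, then for each fixed $\beta$, Theorem 3 eventually applies to the whole class of alternatives. Lifted USAD does not depend on $\beta$, so its power tends to one uniformly.

Conversely, suppose that one ratio is at most $M<\infty$ along a subsequence. Choose a fixed $\beta\le\alpha$ so small that $cL^{1/4}\ge M$. Once $m\ge L$, Theorem 4 provides a law in the class against which the power is less than $1-\beta$. Uniform consistency therefore fails. ∎
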